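# A short convergence proof for the adaptive precision conjugate-gradient method, with corrected hypotheses

Claude

*Autonomous unpublished manuscript*

We give a short proof that Tołwiński's penalty algorithm, built on conjugate gradients computed with adaptive precision, is well defined and generates a criticizing sequence. For convex problems with bounded iterates, the values tend to the optimum and the constraint violations tend to zero. The proof rests on one line-search estimate and never uses the conjugate-gradient formula. It requires four conditions missing from the original statements, on the level sets, the initial tolerance, the precision and the convexity of the penalized functionals. Examples show that none of them can be omitted. For the unconstrained algorithm the original claim about the whole sequence of gradients is false, and we prove a corrected version.

## 1. Introduction

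The main result of Tołwiński [8] is the convergence of an algorithm for constrained minimization. The algorithm combines a penalty function, an implementable conjugate-gradient method (cf. [4]) and the adaptive precision rule of Klessig and Polak [5]. The result comes in three parts: Theorem 2.2 for the inner, unconstrained algorithm, and Theorems 2.3 and 2.4 for the complete one.

The proof outlined in [8] starts from a separate convergence theorem for a gradient method. It then bounds the conjugate term of the direction from above, bounds the length of a complete line search from below, and compares that search with a step of fixed length. It ends by invoking a theorem of Levitin and Polyak [6]. Details are deferred to a thesis which we have not seen. We know of no other proof for this algorithm.

We need none of these steps. Once the precision is high, every move of the line search lowers the functional by a fixed multiple of the squared slope, whatever the direction. Hence the initial slopes of the searches that move tend to zero. At a restart the slope is comparable with the norm of the gradient, and convergence follows.

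The ingredients are classical. Relying on the restarts is the spacer-step idea of Zangwill [10], used here without closed maps or compactness. The estimate is of Armijo's type [1], and versions for inexact values appear in [3, 5]. Summing squared slopes is Zoutendijk's device [11], and the final penalty argument is standard (cf. [6]).

The statements of [8] are false as printed, so we add four conditions:

- the visited points stay in the level set on which the hypotheses are made;
- the initial line-search tolerance is smaller than the projection parameter;
- the evaluation error tends to zero as the penalty grows;
- in the convex case, the penalized functionals are convex too.

With these we obtain all conclusions of Theorems 2.3 and 2.4, reading "correctness" as a property of the whole system of constraints. Theorem 2.2 asserts that the whole sequence of gradients tends to zero, although its proof in [8] addresses only the lower limit. That assertion fails even with exact arithmetic. When the sequence is infinite, we prove convergence along the restarts, and along the whole sequence under either of two further conditions.

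Section 2 states the algorithms and theorems, with the theorem numbers of [8]. Section 3 contains the counterexamples, on which the convergence proof does not depend. The proofs are in the Appendix. The applications in [8] to control and planning problems are not treated.

## 2. The algorithms and their convergence

Let $E$ be a real separable Hilbert space with a fixed orthonormal base, and let $P_m$ be the projection on the span of the first $m$ base vectors. Let $f$ be a differentiable functional on $E$. At precision $j$ we have approximations $f_j$ of $f$ and $h_j$ of $\nabla f$.

The following is Algorithm 2 of [8], with consecutive steps merged. Our $\varepsilon_j,\eta,\theta$ are called $\varepsilon_1,\varepsilon_2,\varepsilon_3$ there.

**Algorithm A.**

*Step 0.* Choose $u_0$, integers $j_0$, $m\ge1$, $l_{\max}\ge0$, and numbers $\varepsilon,\eta,\theta>0$, $\ \alpha,\beta_1,\beta_2,\beta_3,\gamma\in(0,1)$, $\ \lambda_{\min}\in(0,1]$. Write $\varepsilon_j=\varepsilon\alpha^{j-j_0}$. Put $j=j_0$, $n=0$.

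*Step 1 (restart).* Raise $m$, if necessary, until $\|P_mh_j(u_n)\|\ge\gamma\|h_j(u_n)\|$. Put $d=-P_mh_j(u_n)$, $l=0$.

*Step 2.* Put $w=d/\|d\|$, $z=u_n$.

*Step 3.* Compute the slope $s=\langle h_j(z),w\rangle$. If $|s|\le\eta\|h_j(z)\|$, go to step 6.

*Step 4.* Try $\lambda=1$, and then $\lambda=\beta_1,\beta_1^2,\dots$ as long as $\lambda\ge\lambda_{\min}\varepsilon_j$. Stop at the first $\lambda$ with
$$D:=f_j(z)-f_j(z-\lambda sw)\ge\tfrac12\lambda s^2 .$$

*Step 5.* If such a $\lambda$ was found and $D\ge\varepsilon_j$, replace $z$ by $z-\lambda sw$ and go to step 3 (a *move*). Otherwise raise $j$ by one and go to step 1 (a *failure*).

*Step 6.* Raise $m$, if necessary, until $\|P_mh_j(z)\|>\gamma\|h_j(z)\|$. Put $u_{n+1}=z$ and raise $n$ by one. If $l=l_{\max}$, go to step 1.

*Step 7.* Raise $l$ by one and replace $d$ by $-P_mh_j(u_n)+bd$, where
$$b=\frac{\langle h_j(u_n)-h_j(u_{n-1}),\,h_j(u_n)\rangle}{\|h_j(u_n)\|^2}. \tag{2.1}$$
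If $\langle -h_j(u_n),d\rangle<\theta\|h_j(u_n)\|\,\|d\|$, multiply $\eta$ by $\beta_2$ and $\theta$ by $\beta_3$. Go to step 2.

*Comment.* Two divisions by zero are left undefined in [8]. If $h_j$ vanishes at the current point, we count a failure there, with $s=0$. If step 7 gives $d=0$, we restart.

*Comment.* Formula (2.1) is the one printed in [8]. The Polak–Ribière formula has $\|h_j(u_{n-1})\|^2$ in the denominator. The results of this section hold for any choice of $b$.

Let $S=\{u: f(u)\le c\}$, where $c\le\infty$. We call $u_0$ and the successive values of $z$ the *visited points*. Our conditions are:

(1) $f$ is bounded below on $S$, and $\nabla f$ is Lipschitz on $S$ with constant $L$;

(2) $|f-f_j|\le\delta_j$ and $\|\nabla f-h_j\|\le\delta_j$ on $S$, where $\delta_j/\varepsilon_j\to0$;

(3) the visited points lie in $S$;

(4) the initial value of $\eta$ is less than $\gamma$.

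With $c=f(u_0)$, conditions (1) and (2) follow from those of [8], and (3) is used there tacitly. Condition (3) is automatic if $c=\infty$. It is also automatic for $c=f(u_0)$ if $|f-f_j|\le\varepsilon_j/2$ wherever $f_j$ is evaluated, since then no move raises $f$.

Fix a power $\mu$ of $\beta_1$ with $\mu\le\frac12$ and $L\mu\le\frac18$.

**LEMMA 2.1.** *Assume (1)–(3), and let $j$ be so large that $4\delta_j\le\varepsilon_j\le\mu$. Then a failure can occur only if $\mu s^2<2\varepsilon_j$, and every move lowers $f$ by at least $\mu s^2/4$.*

**THEOREM 2.2.** *Under (1)–(4), $j\to\infty$ in Algorithm A, and the following hold.*

*(a) If the sequence $\{u_n\}$ is finite, then $\nabla f(z_j)\to0$, where $z_j$ is the point at which precision $j$ fails.*

*(b) If it is infinite, then $\nabla f(u_n)\to0$ along the indices at which a restart occurs. Any $l_{\max}+1$ consecutive indices include one of these.*

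*(c) If it is infinite, then $\nabla f(u_n)\to0$ along all indices, provided either that $\eta$ is reduced only finitely often, or that $f$ is convex and $S$ is bounded.*

We now minimize $f$ over
$$Q=\{u: g_i(u)=0\ \text{ for } 1\le i\le\bar q,\quad g_i(u)\le0\ \text{ for } \bar q<i\le q\}.$$
Put
$$\Pi=\tfrac12\sum_{i\le\bar q}g_i^2+\tfrac12\sum_{i>\bar q}\max(0,g_i)^2,\qquad f_p=f+K_p\Pi, \tag{2.2}$$
where $K_p>0$ increases geometrically to infinity. We assume that $\Pi$ is differentiable, and write $f_{pj},h_{pj}$ for the approximations of $f_p,\nabla f_p$. Algorithm 3 of [8] is the following.

**Algorithm B.**

*Step 0.* Initialize as in Algorithm A. Put $v_0=u_0$, $p=1$.

*Step 1 (stage $p$).* Apply Algorithm A to $f_p$ with the current parameters, beginning with a restart at $v_{p-1}$. Interrupt it as soon as the current point $z$ satisfies $\|h_{pj}(z)\|\le1/K_p$.

*Step 2.* Put $v_p=z$, $j_p=j$. Raise $p$ by one and go to step 1.

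**THEOREM 2.3.** *Assume (4). Suppose that in each stage $f_p$ satisfies (1)–(3) on one of its level sets, with $\delta_j$ independent of $p$. Then every stage ends, and*
$$\|\nabla f_p(v_p)\|\le r_p:=1/K_p+\delta_{j_p}. \tag{2.3}$$
*In particular, $\{v_p\}$ is criticizing, that is $\nabla f_p(v_p)\to0$, provided that*

(5) $\delta_{j_p}\to0$.

Condition (5) holds for exact evaluations and whenever $j$ is unbounded. It can be enforced by raising $j$ together with $p$.

In [8] the gradients of $f$ and $g_i$ are assumed Lipschitz on the convex hulls $W_p$ of the initial level sets of the stages. We read the first hypothesis of Theorem 2.3 there, which is printed incomplete, as boundedness of $W_p$. Then $g_i$ and $\nabla g_i$ are bounded and Lipschitz on $W_p$, so $\nabla f_p$ is Lipschitz there, as (1) requires.

Call the system of constraints *correct* if $\Pi(x_k)\to0$ implies $\operatorname{dist}(x_k,Q)\to0$ for every bounded sequence $\{x_k\}$.

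**THEOREM 2.4.** *Assume the conditions of Theorem 2.3, including (5), and also:*

(6) *$f$ and all $f_p$ are convex;*

(7) *$Q$ is nonempty and $\{v_p\}$ is bounded.*

*Then $f$ attains its minimum on $Q$,*
$$f(v_p)\to\min_Qf,\qquad \Pi(v_p)=O(1/K_p),$$
*and every weak cluster point of $\{v_p\}$ is a minimizer. If the system of constraints is correct, then also $\operatorname{dist}(v_p,Q)\to0$, so that $\{v_p\}$ is a generalized minimizing sequence.*

Condition (6) holds if $f$ and all $g_i$ are convex and each equality constraint is affine or nonnegative. The boundedness in (7) follows from that of $\bigcup W_p$, which is assumed in [8]. Unlike [8], we need no correctness for the convergence of the values.

## 3. Why the statements have to be corrected

**The added conditions.** In the first three examples take $\Pi=0$ when applying Algorithm B.

*Condition (3).* Let $E=\mathbb R$, $f=2u^2$, $u_0=1$, $\varepsilon=K_1=1$, with exact values on $S=[-1,1]$. The first trial point is $-3$, where (2) imposes nothing. If $f_j(-3)=-100$ and $h_j(-3)=0$, then $z_j=-3$ for all $j$. The same device in each stage of Algorithm B gives $v_p=(-3)^p$.

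*Condition (4).* Use exact values, and suppose that $\theta\le\gamma<\|P_m\nabla f(u_0)\|/\|\nabla f(u_0)\|\le\eta$. Every search ends at once, $b=0$, and $\eta$ is never reduced. The algorithm stays at the noncritical point $u_0$.

*Condition (5).* Let $E=\mathbb R$, $f=u^2/2$, $u_0=1$. Let $h_{pj_0}(1)=0$ for all $p$, and let all other values be exact. Then $v_p=1$ for every $p$.

*Condition (6).* Let $E=\mathbb R$, $f=0$, $u_0=0$, with the equality constraint $g=u^2-1=0$ and exact values. Both $f$ and $g$ are convex. But $\nabla f_p(0)=0$, so $v_p=0$ and $g(v_p)=-1$ for every $p$.

**Correctness.** Theorem 2.4 of [8] could also be read as requiring only that each constraint be correct separately and that one of them define a bounded set. This does not suffice. On $\ell^2\times\ell^2$ write $u=(x,y)$, put $(Ax)_i=4^{-i}x_i$, and minimize $f=-\sum_i2^{-i}x_i$ subject to
$$\|u\|^2-1\le0,\qquad\|y\|^2\le0,\qquad\|y-Ax\|^2\le0 .$$
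Each constraint is correct, and $Q=\{0\}$. Use exact values and $K_p=2^{7p}$. Convexity and (2.3) give $f_1(v_p)\le f_p(v_p)\le\|v_p\|/K_p$. Since $f_1$ has quartic growth, we obtain in turn the boundedness of $v_p$, $K_p\Pi(v_p)$, $f_{p+1}(v_p)$ and $\bigcup W_p$.

With $t=\|Ax\|$ we have
$$\Pi(u)\ge t^4/32,\qquad |f(u)|\le\sum_i\min(2^{-i}\|u\|,2^it)\le4\sqrt{t\|u\|}.$$
Minimizing over $t$ gives $f_p(u)\ge-C\,2^{-p}\|u\|^{4/7}$ with an absolute constant $C$. On the other hand, $f_p(e_p,0)=-2^{-p-1}$ for the $p$-th base vector $e_p$. So $f_p(v_p)\le-2^{-p-1}+O(2^{-7p})$ by convexity and (2.3). Hence $\liminf\operatorname{dist}(v_p,Q)>0$.

**The form of Theorem 2.2.** Case (a) does occur. Let $f=\|u\|^2/4$, let $u_0$ be the first base vector, and use exact values. Every move halves $z$, and $|s|=\|h_j(z)\|$ throughout. Thus $u_1$ is never produced.

For infinite sequences, the provisos in (c) cannot simply be deleted.

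**THEOREM 3.1.** *Let $b$ be given by (2.1) or by the Polak–Ribière formula. There exist parameters satisfying (4) and a functional on $\ell^2$, bounded below, with Lipschitz gradient and bounded level sets, for which Algorithm A with exact values gives $\|\nabla f(u_n)\|=1$ for infinitely many $n$.*

## 4. Conclusion

Under the stated conditions, convergence is due to the restarts and to the tests in steps 4 and 5. The conjugate directions play no part in the proof. For nonconvex functionals they can even keep the gradient from tending to zero between restarts. This does not harm the penalty algorithm, which needs only one point with a small gradient in each stage.

## Appendix

**Proof of Lemma 2.1.** We first show that, for $z\in S$,
$$\langle\nabla f(z),y\rangle\ge\tfrac78\|y\|^2\quad\Longrightarrow\quad f(z)-f(z-\mu y)\ge\tfrac34\mu\|y\|^2. \tag{A.1}$$
Let $y\ne0$ and $\varphi(t)=f(z-ty)$ for $0\le t\le\mu$. Wherever $\varphi(t)\le c$, condition (1) gives $\varphi'(t)\le(-\frac78+L\mu)\|y\|^2\le-\frac34\|y\|^2$. So $\varphi$ cannot cross the level $c$ upwards, and the bound holds on all of $[0,\mu]$. This proves (A.1).

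Suppose that $\mu s^2\ge2\varepsilon_j$. Then $|s|\ge2\sqrt{\varepsilon_j}\ge2\varepsilon_j\ge8\delta_j$, so (A.1) applies to $y=sw$. In particular $z-\mu sw\in S$, and
$$f_j(z)-f_j(z-\mu sw)\ge\tfrac34\mu s^2-2\delta_j\ge\tfrac12\mu s^2 .$$
Since $\mu\ge\lambda_{\min}\varepsilon_j$, step 4 stops at some $\lambda\ge\mu$. Then $D\ge\mu s^2/2\ge\varepsilon_j$, and a move is made.

If instead $\mu s^2<2\varepsilon_j$, any move has $D\ge\varepsilon_j>\mu s^2/2$. In both cases a move lowers $f$ by at least $D-2\delta_j\ge D/2\ge\mu s^2/4$. ∎

**Proof of Theorem 2.2.** The loops in $m$ are finite because $\gamma<1$. The tolerance $\eta$ never increases, so the first slope after a restart satisfies
$$|s|=\|P_mh_j(u_n)\|\ge\gamma\|h_j(u_n)\|>\eta\|h_j(u_n)\|, \tag{A.2}$$
unless $h_j(u_n)=0$. Every restart is therefore followed by a move or a failure.

Suppose that the failures cease. Each later move lowers the same functional $f_j$, which is bounded below on $S$, by at least $\varepsilon_j$. So the moves cease too. But a restart then occurs within $l_{\max}+1$ searches, a contradiction. Hence $j\to\infty$, and Lemma 2.1 applies from some moment on. Since $\delta_j\to0$, it is enough to estimate $h_j$ in place of $\nabla f$.

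(a) Here $\eta$ is eventually constant. By step 3 and the lemma,
$$\eta\|h_j(z_j)\|\le|s|<\sqrt{2\varepsilon_j/\mu}\to0 .$$

(b) Let $s_n$ be the first slope of the search that produces $u_{n+1}$. Let $N$ be the set of $n$ for which this search makes a move. For $n\notin N$ we have $u_{n+1}=u_n$, and for large $n\in N$ the lemma gives
$$f(u_n)-f(u_{n+1})\ge\tfrac14\mu s_n^2 . \tag{A.3}$$
By (1), $f(u_n)$ converges, and so $s_n\to0$ along $N$. By (A.2), every restart index lies in $N$ and satisfies $\gamma\|h_j(u_n)\|\le|s_n|$. This proves (b).

(c) If $\eta$ is eventually constant, the inequality $\eta\|h_j(u_n)\|<|s_n|$ gives convergence along $N$. Every other iterate equals the next iterate with index in $N$.

If $f$ is convex and $S$ is bounded, pass to the limit along the restarts in $f(u_n)\le f(u)+\|\nabla f(u_n)\|\,\|u_n-u\|$, for any $u\in E$. This shows that $\lim f(u_n)=\inf f$. Then (A.1) with $y=\nabla f(u_n)$ gives $\frac34\mu\|\nabla f(u_n)\|^2\le f(u_n)-\inf f\to0$. ∎

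**Proof of Theorem 2.3.** A stage that never ended would be a complete run of Algorithm A. By Theorem 2.2 (a) or (b), it would reach a point with $\|h_{pj}\|\le1/K_p$, and so it would end. The stopping rule and (2) give (2.3). ∎

**Proof of Theorem 2.4.** For $u\in Q$, convexity of $f_p$ and (2.3) give
$$f(v_p)+K_p\Pi(v_p)\le f(u)+r_p\|v_p-u\| . \tag{A.4}$$
The last term tends to zero. The values $f(v_p)$ are bounded below, since $f$ lies above a tangent plane. Hence $\Pi(v_p)=O(1/K_p)$ and $\limsup f(v_p)\le\inf_Qf$.

The functionals $f$ and $\Pi=\lim f_p/K_p$ are convex and continuous, hence weakly lower semicontinuous. If a subsequence of $\{v_p\}$ converges weakly to $v$, then $\Pi(v)=0$. So $v\in Q$, and along this subsequence
$$\inf_Qf\le f(v)\le\liminf f(v_p)\le\limsup f(v_p)\le\inf_Qf .$$
Every subsequence of $\{v_p\}$ contains a weakly convergent one, so $f(v_p)\to\min_Qf$. The last assertion follows from $\Pi(v_p)\to0$ and the definition of correctness. ∎

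This completes the convergence proof. It remains to construct the counterexample.

**Proof of Theorem 3.1.** We prescribe the iterates first and find the functional afterwards, as in Powell's counterexamples [7]. We use the following extension theorem of Wells [9]; see also [2, Section 1 and Theorem 3.4]. Let $X$ be a subset of a Hilbert space $E$, and let $F:X\to\mathbb R$ and $G:X\to E$ satisfy, for some $M$ and all $x,x'\in X$,
$$\|G(x')-G(x)\|\le M\|x'-x\|,\qquad|F(x')-F(x)-\langle G(x),x'-x\rangle|\le M\|x'-x\|^2. \tag{A.5}$$
Then some $f$ with Lipschitz gradient on $E$ has $f=F$ and $\nabla f=G$ on $X$.

*One cycle.* Let $e_1,\dots,e_4$ be the standard base of $\mathbb R^4$, let $a>0$ be small, and put $\sigma=a^8$. We list gradients $y_i$ and the directions $d_i$ which steps 1 and 7 form from them when $P_m$ is the identity.

For the Polak–Ribière formula take $l_{\max}=1$ and
$$y_0=-\sigma e_1,\quad y_1=-e_4,\qquad d_0=\sigma e_1,\quad d_1=e_4+e_1/\sigma .$$
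For (2.1) take $l_{\max}=4$ and the following data, where the last column gives leading terms as $a\to0$.

| $i$ | $y_i$ | $d_i$ | $\lVert y_i\rVert^2/\lVert d_i\rVert$ |
|---|---|---|---|
| 0 | $-\sigma e_1$ | $\sigma e_1$ | $\sigma$ |
| 1 | $-ae_2$ | $d_0+ae_2$ | $a$ |
| 2 | $-ae_3$ | $d_1+ae_3$ | $a/\sqrt2$ |
| 3 | $a^3(e_3-e_2)$ | $(1+\frac1{2a^2})d_2-y_3$ | $2\sqrt2\,a^7$ |
| 4 | $-e_4$ | $d_3+e_4$ | $\sqrt2\,a$ |

In both cases $y_{i+1}\perp d_i$. Put $w_i=d_i/\|d_i\|$ and $\tau_i=-\langle y_i,w_i\rangle=\|y_i\|^2/\|d_i\|$. For small $a$,
$$\tau_0=\sigma,\qquad\sigma/\sqrt2\le\tau_i\le2a. \tag{A.6}$$
Each $w_i$ is within $O(a)$ of one of the vectors $e_1$, $e_2$, $(e_2+e_3)/\sqrt2$. In particular $\langle w_i,e_1+e_2+e_3\rangle\ge\frac12$.

*The path.* Let $I_k$ embed $\mathbb R^4$ as the $k$-th block of four coordinates of $\ell^2$, with $e_1$ going to the last coordinate of the block. The maps $J_k=(I_{k+2}-I_k)/\sqrt2$ are isometries, and consecutive ones have orthogonal ranges.

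Fix a large $k_0\ge3$. Cycle $k\ge k_0$ uses the data above with $a=2^{-k}$, transported by $J_k$. In each cycle let $y_{l_{\max}+1}$ denote the first gradient of the next cycle. It too is orthogonal to the preceding direction.

The path starts at $u_0=0$. Leg $i$ of a cycle consists of $N_i=\lceil1/\tau_i\rceil$ steps, each equal to $\tau_iw_i$. Let $X$ be the set of initial points of all steps. At the point reached after $t$ steps of the leg, $0\le t<N_i$, put
$$G=(1-t/N_i)\,y_i+(t/N_i)(y_{i+1}-\tau_iw_i).$$
Then $\langle G,w_i\rangle=-\tau_i$ and $\|G\|\le2$. In each step, including the last, $G$ changes by at most $4\tau_i$.

Put $F(0)=0$, and let $F$ change in each step by $\langle G,\tau_iw_i\rangle=-\tau_i^2$. By (A.6) it falls by $O(2^{-k})$ in cycle $k$, so $F$ is bounded.

*Verification of (A.5).* Cycle $k$ has displacement $J_k\xi_k$, where $\xi_k=\xi+O(2^{-k})$ for a fixed $\xi\ne0$. The sum of the $J_k\xi$ telescopes, so $X$ is bounded.

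Let $x,x'$ lie in cycles $k$ and $k'\ge k+2$. Block $k'+1$ is zero in $x$ and equals $\xi_{k'-1}/\sqrt2$ in $x'$. Such pairs are thus uniformly separated, and (A.5) follows, in either order, from the boundedness of $X$, $F$ and $G$.

Now let $x,x'$ lie in the union of cycles $k$ and $k+1$, at distance $\ell$ along the path. On these cycles the inner product with $(J_k+J_{k+1})(e_1+e_2+e_3)$, a vector of norm $\sqrt6$, grows at rate at least $\frac12$. Hence $\ell\le2\sqrt6\,\|x'-x\|$. Summing over the steps between $x$ and $x'$ bounds the left sides of (A.5) by $4\ell$ and $4\ell^2$.

So an extension $f$ exists. Add to it a large multiple of the squared distance to a ball containing $X$. This keeps the data on $X$ and the Lipschitz property of the gradient. It also makes $f$ bounded below, with bounded level sets.

*The run.* Write $\sigma_k=2^{-8k}$. Take $\beta_1,\lambda_{\min}$ arbitrary, and
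$$m=1,\quad\gamma=\tfrac34,\quad\varepsilon=\tfrac12\sigma_{k_0}^2,\quad\alpha=2^{-16},\quad\eta=\tfrac14\sigma_{k_0},\quad\beta_2=2^{-8},\quad\theta=1,\quad\beta_3=2^{-1/4}.$$
The following four observations show, by induction along the path, that the algorithm follows it.

1. The first gradient of cycle $k$ has two nonzero coordinates, of equal modulus. Since $\gamma>1/\sqrt2$, the index $m$ is raised to the end of block $k+2$. Then $P_m$ is the identity on the range of $J_k$.

2. Step 7 is executed at most four times per cycle, so in cycle $k$ we have $\theta\ge2^{-(k-k_0+1)}>2a$. At the start of the last leg the gradient has norm 1, and the cosine tested in step 7 is at most $2a$. So $\eta$ is reduced in every cycle, and $\eta\le\sigma_k/4$ throughout cycle $k$.

3. By (A.6) and $\|G\|\le2$, step 3 does not end a search before the end of a leg. At the end of the leg $s=0$, and the search ends.

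4. Step 4 always accepts $\lambda=1$, with $D=\tau_i^2$. For $k>k_0$, exactly one failure occurs at the first point of cycle $k$. It lowers $\varepsilon_j$ from $\sigma_{k-1}^2/2$ to $\sigma_k^2/2$ and changes neither the point nor the direction. Once $\varepsilon_j=\sigma_k^2/2$, (A.6) excludes failures in cycle $k$.

Thus the $u_n$ are the initial points of the legs, and $\|\nabla f(u_n)\|=1$ once in every cycle. ∎
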